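# Value Pursuit at the Sample Cost of One Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Value Pursuit Iteration (VPI) builds new features out of the value functions it has learned, and its guarantee requires a new dataset for each of its $K$ iterations. We ask how much of this factor $K$ is the price of learning the dictionary. We give a variant of VPI that uses $N$ transitions in total and solves all $K$ Bellman regressions with excess risk $\tilde O(\sqrt{\log M/N}+K^2\log M/N)$, where $M$ is the size of the dictionary. The link functions that generate the features are arbitrary, and no condition is placed on the Bellman operator. For $K\le N^{1/4}$ this is, up to logarithms, the minimax rate of a single regression. The algorithm reweights a dataset whenever a fit computed from it is refuted. We also show that methods that nearly minimize the empirical risk on the whole dataset, however they are regularized or randomized, need about $\sqrt K$ times as many samples.

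## 1 Introduction

Approximate value iteration reduces reinforcement learning (RL) in a large state space to a sequence of regressions, and its output is only as good as the features used in them. Many methods therefore construct features while they run [1, 2]. The Value Pursuit Iteration (VPI) algorithm of Farahmand and Precup [3] is especially permissive. After each iteration, *link functions* turn the current value function into new atoms, and the next iteration selects from the enlarged dictionary by Orthogonal Matching Pursuit (OMP). The analysis allows any bounded links. It pays for this freedom by giving each of the $K$ iterations its own dataset. With $N$ transitions in total and $M$ atoms, the squared estimation error is of order $\sqrt{K\log M/N}$.

When the function class is fixed in advance, one dataset can serve all iterations, by uniform convergence over pairs of functions. See Munos and Szepesvári [4], and Haußmann et al. [5, Appendix G] for a recent discussion. Even so, analyses of sparse fitted iteration such as that of Hao et al. [6] split the data. Farahmand and Precup conjectured that their independence assumption could be weakened under a condition on the Bellman operator. A learned dictionary raises a separate difficulty, because its atoms depend on the data and belong to no class of controlled size. This leads to our question: *how many samples does it cost to let the dictionary depend on what has been learned?*

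The closest results come from adaptive data analysis. Counting the bits that have been disclosed about a dataset [7, 8] again gives a factor $K$. Noise addition reduces the overhead of $K$ adaptive queries, including optimization queries, to $\sqrt K$ [9]. Nissim et al. [10] show that $\sqrt K$ is necessary for statistical queries if the sample must remain representative afterwards. No method can answer arbitrarily many adaptive queries [11].

We show that, to first order, the cost is only polylogarithmic in $K$. Our algorithm, **Replayed Value Pursuit (RVP)**, keeps about $\log_2K$ large datasets in a fixed order and prefers fits that come from early ones. When such a fit proves worse than a later one, its dataset is reweighted in the direction in which it was misleading. The key fact is that overfitting is used up by these corrections: a dataset from which $r$ fits have been disclosed can be corrected at most $r/2$ times. Each dataset is therefore needed half as often as the previous one. The last is never disclosed, and it certifies every iteration.

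Several ingredients are borrowed. Updating weights only after a detected mistake comes from private multiplicative weights [12], where the weights live on the data universe and the number of mistakes depends on its size. The counting argument follows [7, 8]. Our potential is the variational form of an $f$-divergence [13], and our regression routine is the relaxed greedy, or Frank–Wolfe, algorithm [14, 15]. Our lower bound adapts the tracing argument of [16, 10]. As far as we know, two steps are new: bounding the mistakes of a reweighted *sample* by the information disclosed about it, and using this bound recursively.

To summarize, the following table gives the total sample size that brings the excess risk of all $K$ regressions to $\epsilon$, for $K\le\epsilon^{-1/2}$ and up to logarithms.

| Method | Transitions |
|---|---|
| VPI with fresh data [3] | $O(K/\epsilon^2)$ |
| Any approximate empirical risk minimizer (Theorem 4) | $\Omega(\sqrt K/\epsilon^2)$ |
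| RVP (Theorem 3) | $O(1/\epsilon^2)$ |
| Any learner that outputs convex combinations of atoms (Theorem 4) | $\Omega(1/\epsilon^2)$ |

## 2 Definitions

We consider a finite-action discounted MDP $(\mathcal X,\mathcal A,P,\mathcal R,\gamma)$ with Bellman optimality operator $T^*$ and optimal action-value function $Q^*$. A policy $\pi$ has action-value function $Q^\pi$ and state-action transition kernel $P^\pi$.

Fix a distribution $\nu$ on $\mathcal X\times\mathcal A$, and let $\|\cdot\|_\nu$ be the $L_2(\nu)$-norm. A *transition* is $Z=(X,A,R,X')$ with $(X,A)\sim\nu$ and $(R,X')$ drawn from the MDP. Its law is denoted by $\mu$, and the empirical measure of a dataset $\mathcal S$ by $\mu_{\mathcal S}$. We write $\lambda h$ for $\int h\,d\lambda$, and $h\cdot\lambda$ for the measure with density $h$ with respect to $\lambda$. The operator $\beta_t$ truncates a function to $[-t,t]$. All maps are assumed measurable.

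### 2.1 Dictionaries and Risks

**Definition 1 (Dictionary Rule).** *A dictionary rule with parameters $(M,B)$ assigns to every $k\ge1$ and every sequence $Q_1,\dots,Q_{k-1}$ a nonempty list $\mathcal G_k$ of at most $M$ functions $\mathcal X\times\mathcal A\to[-B,B]$. We let $\mathcal F_k$ be the convex hull of $\mathcal G_k$.*

The dictionary of VPI is a special case. Let $\mathcal G_k$ contain, with both signs, the $m$ predefined atoms multiplied by $Q_{\max}$ and all earlier outputs of the links. Under the assumptions of [3], where the predefined atoms are bounded by $L\ge1$, we have $M\le4m$ and $B=LQ_{\max}$. The class $\mathcal F_k$ then contains the $\mathcal L_1$-ball of radius $Q_{\max}$ and the previous iterate, which are the two approximants used in [3, Theorem 3]. It also contains every other learned atom.

At iteration $k$, the label and the loss of a transition $z=(x,a,r,x')$ are
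$$y_k(z)=r+\gamma\max_{a'}Q_{k-1}(x',a'),\qquad \ell_{k,f}(z)=B^{-2}\big(f(x,a)-y_k(z)\big)^2 .$$
For a finite nonnegative measure $\lambda$, the *excess risk* of $f\in\mathcal F_k$ is
$$\mathcal E_k(f;\lambda)=\lambda\ell_{k,f}-\min_{f'\in\mathcal F_k}\lambda\ell_{k,f'}.$$
We abbreviate $\mathcal E_k(f)=\mathcal E_k(f;\mu)$. The conditional mean of $y_k$ under $\mu$ is $T^*Q_{k-1}$, so
$$B^2\,\mathcal E_k(f)=\|f-T^*Q_{k-1}\|_\nu^2-\min_{f'\in\mathcal F_k}\|f'-T^*Q_{k-1}\|_\nu^2. \tag{1}$$

## 3 RVP Algorithm

We first explain the idea, ignoring factors of $\log K$, and then state the algorithm.

A greedy fit of accuracy $\Delta$ uses about $1/\Delta$ atoms, so using it in later iterations discloses about $\log M/\Delta$ bits. After $r$ fits, a dataset of size $n$ can mislead us by an amount of order $r\log M/(n\Delta)$. The usual argument requires this to stay below $\Delta$ until $r=K$. We instead treat it as a budget.

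Suppose that the dataset recommends $f$, and that another function $\bar f$ turns out to be better by $\Delta$. Then the dataset underestimates the mean of $\ell_{k,f}-\ell_{k,\bar f}$, and we shift weight toward the transitions on which this difference is large. This spends about $\Delta$ of the budget. If $n$ is a large multiple of $\log M/\Delta^2$, at most $r/2$ such corrections are possible.

Reweighting cannot repair a region that contains no samples. We therefore only decrease the weights of old transitions, and take any additional weight from a small fresh batch. A single function $u$ on transitions controls both operations, through
$$w(u)=\min\{1,e^{u}\},\qquad v(u)=\max\{0,1-e^{-u}\}.$$

The regression routine $\mathrm{Greedy}_k(\lambda,s)$ starts from $f^{(0)}=0$, performs
$$g^{(i)}\in\operatorname*{Argmax}_{g\in\mathcal G_k}\lambda\big[(y_k-f^{(i-1)})g\big],\qquad f^{(i)}=f^{(i-1)}+\tfrac{2}{i+1}\big(g^{(i)}-f^{(i-1)}\big)$$
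for $i=1,\dots,s$, and returns $f^{(s)}\in\mathcal F_k$. Given $\mathcal G_k$, the output is determined by the *word* formed by the indices of the $s$ selected atoms. There are at most $M^s$ words. All ties are broken in favour of the smallest index.

---

**Algorithm 1** Replayed Value Pursuit

**Input:** $N$ transitions, a dictionary rule, number of iterations $K$, accuracy $\Delta$.

1. Set $J=\lfloor\log_2K\rfloor+2$, $\ s=\lceil512/\Delta\rceil$ and $\eta=1/(1200J)$.
2. Form disjoint *replay sets* $\mathcal S_1,\dots,\mathcal S_J$ of size $n=\lfloor N/(2J)\rfloor$ and *batches* $\mathcal U_1,\mathcal V_1,\dots,\mathcal U_K,\mathcal V_K$ of size $n'=\lfloor N/(4K)\rfloor$.
3. Set $Q_0=0$ and $u_1=\dots=u_J=0$.
4. **For** $k=1,\dots,K$:
   - *Fit.* For each $j\le J$, let $\lambda_j=w(u_j)\cdot\mu_{\mathcal S_j}+v(u_j)\cdot\mu_{\mathcal U_k}$ and $f_j=\mathrm{Greedy}_k(\lambda_j,s)$.
   - *Select.* Let $j_k=\operatorname{argmin}_j\{\mu_{\mathcal V_k}\ell_{k,f_j}+j\Delta\}$ and $\bar f=f_{j_k}$.
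   - *Correct.* For each $j<j_k$, let $u_j\leftarrow u_j+\eta(\ell_{k,f_j}-\ell_{k,\bar f})$.
   - *Extend.* Let $Q_k=\beta_{Q_{\max}}\bar f$ and pass it to the dictionary rule.

**Return:** $Q_K$.

---

The candidates $f_j$ with $j>j_k$ are discarded. They affect later iterations only through the index $j_k$. Given the data, the algorithm is deterministic, and it uses a number of arithmetic operations and atom evaluations polynomial in $N$, $M$, $|\mathcal A|$ and $1/\Delta$.

*Remark 1 (Unmodified VPI on one dataset).* With the links allowed in [3], simply reusing the dataset can fail even when $T^*$ is a constant map. Take one action, $\gamma=0$, $Q_{\max}=1$, $R\equiv1/2$, and $\nu$ uniform on $2N$ states. Let the only predefined atom be proportional to a function $g$ whose values are algebraically independent and very close to $1$.

If state $x$ is sampled $n_x$ times, then $Q_1=cg\approx Q^*$ with $2c=\sum_xn_xg(x)/\sum_xn_xg(x)^2$. Two count vectors $(n_x)$ and $(n'_x)$ with the same $c$ satisfy $n_xn'_y=n'_xn_y$ for all $x,y$, so $Q_1$ determines the set of sampled states. Let a link return the function $\sigma$ that equals $1$ on this set and $-1$ elsewhere. Unless all sampled states coincide, $\sigma$ is the only atom that is constant on the sample. OMP then returns $Q_2=\sigma/2$ whatever the complexity penalty, and $\|Q_2-Q^*\|_\nu^2\ge1/2$.

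## 4 Theoretical Analysis

Section 4.1 makes the budget precise, Section 4.2 gives the error bound, and Section 4.3 gives the lower bounds. The proofs are deferred to the appendices.

### 4.1 A Potential for Overfitting

**Definition 2 (Overfitting Potential).** *Let*
$$\phi(t)=\begin{cases}t&t\le0,\\1-e^{-t}&t>0,\end{cases}\qquad\psi(t)=\begin{cases}e^t-1&t\le0,\\t&t>0.\end{cases}$$
*For a dataset $\mathcal S$ and a bounded function $u$ on transitions, define $\Phi_{\mathcal S}(u)=\mu\,\phi(u)-\mu_{\mathcal S}\,\psi(u)$.*

We have $\Phi_{\mathcal S}(0)=0$, $\phi'=1-v$ and $\psi'=w$. The gradient of $\Phi_{\mathcal S}$ is thus the difference between the true law $\mu$ and the repaired sample $w(u)\cdot\mu_{\mathcal S}+v(u)\cdot\mu$.

The first lemma says that the potential cannot be large unless $u$ depends on the sample. It also controls the weight placed on fresh data, which is why small batches suffice.

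**Lemma 1.** *Let $\mathcal S$ consist of $n$ independent transitions, and let $u$ be a fixed bounded function. For every $t>0$, with probability at least $1-2e^{-t}$,*
$$\Phi_{\mathcal S}(u)+\tfrac18\,\mu\,v(u)^2\le 6t/n .$$

The second lemma is deterministic. It says that correcting a refuted fit increases the potential.

**Lemma 2.** *Let $\mathcal S,\mathcal U$ be datasets, $u$ a bounded function, and $\lambda=w(u)\cdot\mu_{\mathcal S}+v(u)\cdot\mu_{\mathcal U}$. Let $f,\bar f\in\mathcal F_k$, $\ q=\ell_{k,f}-\ell_{k,\bar f}$ and $0<\eta\le1/32$. Then*
$$\frac{\Phi_{\mathcal S}(u+\eta q)-\Phi_{\mathcal S}(u)}{\eta}\ge(1-16\eta)\mathcal E_k(f)-(1+16\eta)\mathcal E_k(\bar f)-2\mathcal E_k(f;\lambda)-\big|(\mu-\mu_{\mathcal U})[v(u)q]\big| .$$

### 4.2 Finite Sample Error Bound for RVP

For a state-action distribution $\rho$, let
$$C_{\rho,\nu}=\sup\left\|\frac{d(\rho P^{\pi_1}\cdots P^{\pi_t})}{d\nu}\right\|_\nu ,$$
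where the supremum is over $t\ge1$ and all policies. It is infinite if one of these densities does not exist.

**Assumption A1**

- The $N$ transitions are independent with law $\mu$. Moreover, $K\ge2$ and $N\ge4K$.
- $|R|\le(1-\gamma)Q_{\max}$ almost surely.
- The dictionary rule has parameters $(M,B)$ with $B\ge Q_{\max}$, and is fixed before the data are drawn.

The rule may depend on the MDP in any way, and may be discontinuous as in Remark 1.

**Theorem 3.** *There is an absolute constant $c$ such that the following holds under Assumption A1. Fix $0<\delta<1$, let $\iota=\log(12KJM^2/\delta)$, and run RVP with*
$$\Delta=c\left(J\sqrt{\frac{\iota}{N}}+\frac{K^2\iota}{N}\right).$$
*With probability at least $1-\delta$, simultaneously for $k=1,\dots,K$,*
$$\|Q_k-T^*Q_{k-1}\|_\nu^2\le b_k^2\triangleq\min_{f\in\mathcal F_k}\|f-T^*Q_{k-1}\|_\nu^2+2cB^2\left(J^2\sqrt{\frac{\iota}{N}}+\frac{JK^2\iota}{N}\right). \tag{2}$$
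*On the same event, the policy $\pi_K$ that is greedy with respect to $Q_K$ satisfies*
$$\|Q^*-Q^{\pi_K}\|_{1,\rho}\le\frac{2\gamma}{(1-\gamma)^2}\Big[C_{\rho,\nu}\max_{k\le K}b_k+2\gamma^KQ_{\max}\Big]. \tag{3}$$

The first term of $b_k^2$ is the approximation error of the whole learned dictionary, with leading constant one. The second is the estimation error. Since $J=O(\log K)$, it is $\tilde O(N^{-1/2})$ for $K\le N^{1/4}$, compared with $\tilde O(\sqrt{K/N})$ in [3].

This range of $K$ covers the needs of value iteration. With $H=1/(1-\gamma)$, it suffices to take $K=O(H\log N)$. The bound (3) improves on the trivial bound $2Q_{\max}$ only if $H=O(N^{1/8})$, and then $K=O(N^{1/4})$.

The proof bounds $\mathcal E_k(\bar f)$ without using the form of $y_k$. It applies equally to any $K$ regressions whose bounded labels and dictionaries are chosen as functions of the earlier outputs.

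### 4.3 Lower Bounds

A *learner* receives the dataset $\mathcal D_N$ and, at iteration $k$, the list $\mathcal G_k$. It then outputs some $Q_k\in\mathcal F_k$. It may be randomized, and it is not told $\nu$ or the dictionary rule. RVP is a learner when $B=Q_{\max}$, since truncation then has no effect.

**Theorem 4.** *There is an absolute constant $c'>0$ such that the following holds for $2\le K\le N^{2/5}$. Consider all problems that satisfy Assumption A1 with $B=Q_{\max}=1$ and $M\le8N^2$.*

*(I) If a learner satisfies $\mathbb E\,\mathcal E_k(Q_k)\le\epsilon$ for all $k\le K$ on every such problem, then $\epsilon\ge c'/\sqrt N$.*

*(II) If it also satisfies $\mathbb E\,\mathcal E_k(Q_k;\mu_{\mathcal D_N})\le\epsilon$ for all $k\le K$ on every such problem, then*
$$\epsilon\ge\frac{c'}{\sqrt N}\left(\frac{K}{\log N}\right)^{1/4}.$$
*Both statements remain true if we consider only $\gamma=0$ and dictionaries that, as in VPI, keep all earlier atoms and iterates.*

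Part (I) is the familiar rate of convex aggregation [17]. We include it because it falls out of the same proof, and it shows that Theorem 3 is optimal up to logarithms for $K\le N^{1/4}$.

Part (II) shows that penalties, rounding and noise cannot reach this rate as long as the output nearly minimizes the empirical risk. Accuracy on the sample is what the transfer theorems of [9] require. RVP escapes the bound because it can reject a fit that the sample as a whole supports.

## 5 Conclusion

Up to logarithmic factors, $K\le N^{1/4}$ iterations of value pursuit with arbitrary link functions need no more data than one regression. Achieving this requires departing from empirical risk minimization, and reweighting a dataset after each refuted fit is enough.

RVP differs from VPI in more than its use of data. It replaces OMP by a relaxed greedy routine, competes with a ball of fixed radius, and does not renormalize the learned atoms. Our constants are conservative, and we do not claim that the term $K^2/N$ or the powers of $\log K$ are optimal. It remains open whether unmodified VPI can reuse its data for particular links, such as a sigmoid.

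## A Properties of Greedy Regression

By rescaling, we take $B=1$ in all the appendices. Atoms and labels then lie in $[-1,1]$ and losses in $[0,4]$. We omit the index $k$ when it is fixed.

**Lemma 5.** *Let $\lambda$ be a nonnegative measure of mass at most $2$, and let $f^\lambda$ minimize $\lambda\ell_f$ over $\mathcal F$. For all $f,\bar f\in\mathcal F$:*

*(a) $\lambda(f-f^\lambda)^2\le\mathcal E(f;\lambda)$ and $\lambda(\ell_f-\ell_{f^\lambda})^2\le16\,\mathcal E(f;\lambda)$.*

*(b) $\lambda(\ell_f-\ell_{\bar f})^2\le32\,[\mathcal E(f;\lambda)+\mathcal E(\bar f;\lambda)]$.*

*(c) $\mathcal E(\mathrm{Greedy}(\lambda,s);\lambda)\le32/(s+1)$.*

*Proof.* We have $\mathcal E(f;\lambda)=\lambda(f-f^\lambda)^2+2\lambda[(f^\lambda-y)(f-f^\lambda)]$. The last term is nonnegative because $\mathcal F$ is convex. Together with $|\ell_f-\ell_{\bar f}|\le4|f-\bar f|$, this gives (a) and (b).

For (c), let $e_i=\mathcal E(f^{(i)};\lambda)$, so that $e_1\le8$. For $i\ge2$, write $f=f^{(i-1)}$ and $\alpha=2/(i+1)$. The choice of $g^{(i)}$ gives
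$$2\lambda[(y-f)(g^{(i)}-f)]\ge2\lambda[(y-f)(f^\lambda-f)]\ge e_{i-1}.$$
Expanding the square yields $e_i\le(1-\alpha)e_{i-1}+8\alpha^2$, and $e_i\le32/(i+1)$ follows by induction. □

We use Bernstein's inequality in the following form [18, Theorem 2.10]. If $h$ is fixed, $|h|\le b$, and $\mathcal S$ consists of $n$ independent transitions, then with probability at least $1-2e^{-t}$, for every $\alpha>0$,
$$|(\mu_{\mathcal S}-\mu)h|\le\sqrt{\frac{2t\,\mu h^2}{n}}+\frac{bt}{n}\le\alpha\,\mu h^2+\Big(\frac1{2\alpha}+b\Big)\frac tn. \tag{4}$$

## B Proofs for Section 4.1

*Proof of Lemma 1.* Let $h=\min\{\psi(u),2\}$. Then $|h|\le2$ and $v(u)\le|h|$. We also have $\phi(u)\le h-h^2/4$:

- If $u\le0$, then $\phi(u)=\log(1+h)\le h-h^2/2$.
- If $0<u\le2$, then $h=u$ and $e^{-u}\ge(1-u/2)^2$.
- If $u>2$, then $\phi(u)<1=h-h^2/4$.

Since $\psi(u)\ge h$, it follows that
$$\Phi_{\mathcal S}(u)+\tfrac18\mu\,v(u)^2\le(\mu-\mu_{\mathcal S})h-\tfrac18\mu h^2 .$$
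Apply (4) with $\alpha=1/8$ and $b=2$. □

*Proof of Lemma 2.* The derivative $\phi'=1-v$ is 1-Lipschitz, and $\log w$ is nondecreasing and 1-Lipschitz. Hence, for $|t|\le1$,
$$\phi(u+t)-\phi(u)\ge(1-v(u))t-t^2/2,$$
$$\psi(u+t)-\psi(u)\le w(u)(e^t-1)\le w(u)(t+t^2).$$
Take $t=\eta q$ and integrate. Using $\mu_{\mathcal S}[w(u)q^2]\le\lambda q^2$, we obtain
$$\frac{\Phi_{\mathcal S}(u+\eta q)-\Phi_{\mathcal S}(u)}{\eta}\ge\Big(\mu q-\frac\eta2\mu q^2\Big)-\big(\lambda q+\eta\lambda q^2\big)-(\mu-\mu_{\mathcal U})[v(u)q].$$
By Lemma 5(b) for $\mu$, the first bracket is at least $(1-16\eta)\mathcal E(f)-(1+16\eta)\mathcal E(\bar f)$. By Lemma 5(b) for $\lambda$, the second is at most
$$(1+32\eta)\mathcal E(f;\lambda)-(1-32\eta)\mathcal E(\bar f;\lambda)\le2\mathcal E(f;\lambda).\qquad\square$$

## C Proof of Theorem 3

We show that $\mathcal E_k(\bar f)\le2J\Delta$ at every iteration. This implies (2) by (1), because $|T^*Q_{k-1}|\le Q_{\max}$ and truncation can therefore only reduce the error. Excess risks are at most $4$ and $J\ge3$, so we may assume $\Delta<1$.

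**Sample sizes.** Define
$$\kappa=\eta\Delta/2,\qquad\theta=16\eta,\qquad\Lambda=\iota+K\log J+s\log M .$$
If $c$ is large enough, then
$$n\ge12\Lambda/\kappa,\qquad n'\ge40000\,K\iota/\Delta. \tag{5}$$
Indeed, $n\ge N/(4J)$, $\ n'\ge N/(8K)$ and $\Lambda\le2K\iota+513\iota/\Delta$. So (5) follows from $N\Delta^2\ge c^2J^2\iota$, $\ N\Delta\ge cK^2\iota$ and $J^2\le5K$. By Lemma 5(c), every candidate satisfies
$$\mathcal E_k(f_j;\lambda_j)\le\Delta/16. \tag{6}$$

**What a replay set discloses.** Let $r_j(k)$ be the number of iterations $t\le k$ with $j_t\ge j$. Let $u_{j,k}$ be the function $u_j$ after iteration $k$, and let $f_k^*$ be a minimizer of $\mu\ell_{k,f}$ over $\mathcal F_k$.

Fix $j$ and condition on all the data outside $\mathcal S_j$. A *record* of length $k$ consists of indices $j_1,\dots,j_k\in\{1,\dots,J\}$, together with one word for each $t\le k$ such that $j_t\ge j$.

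Any record lets us simulate $k$ iterations without access to $\mathcal S_j$. We read $j_t$ from the record. If $j_t\ge j$ we also read $f_j$ from it, and otherwise $f_j$ is not needed. The other candidates are computed from their own data. Thus every record determines functions $u_{j,k}$ and $Q_1,\dots,Q_k$ that do not depend on $\mathcal S_j$. The actual run coincides with the simulation of its own record.

There are at most $2J^K$ index sequences of length at most $K$. A sequence that calls for $r$ words extends to at most $M^{sr}$ records. Apply Lemma 1 to each record, with $t=\iota+K\log J+rs\log M$. The failure probabilities sum to at most $4e^{-\iota}$. If $r\ge1$, then $6t/n\le6r\Lambda/n\le r\kappa/2$ by (5). If $r=0$, then $u_{j,k}=0$. Therefore, outside an event of probability $4Je^{-\iota}$,
$$\Phi_{\mathcal S_j}(u_{j,k})+\tfrac18\mu\,v(u_{j,k})^2\le\tfrac{\kappa}{2}\,r_j(k)\qquad\text{for all }j\le J,\ 0\le k\le K. \tag{7}$$

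**The last replay set.** Take $j=J$. A record of length $k-1$ that contains no words determines $y_k$, $\mathcal G_k$ and $f_k^*$. For each such record and each possible output $f$ of $\mathrm{Greedy}_k$, apply (4) to $\ell_{k,f}-\ell_{k,f_k^*}$ with $t=\Lambda$ and $\alpha=1/32$. By Lemma 5(a), outside an event of probability $4e^{-\iota}$, all these pairs satisfy
$$\mathcal E_k(f)\le2\mu_{\mathcal S_J}(\ell_{k,f}-\ell_{k,f_k^*})+40\Lambda/n .$$
The function $u_J$ is never updated, so $\lambda_J=\mu_{\mathcal S_J}$. With (5) and (6), this gives
$$r_J(k-1)=0\quad\Longrightarrow\quad\mathcal E_k(f_J)\le\Delta/4. \tag{8}$$

**The batches.** The candidates of iteration $k$ and the function $f_k^*$ are independent of $\mathcal V_k$. Apply (4) with $t=\iota$ and $\alpha=\eta$, and use Lemma 5(a), (5) and $J\le2K$. Outside an event of probability $2KJe^{-\iota}$, for all $k$ and $j$,
$$\big|\mu_{\mathcal V_k}(\ell_{k,f_j}-\ell_{k,f_k^*})-\mathcal E_k(f_j)\big|\le\theta\,\mathcal E_k(f_j)+\Delta/16 .$$
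The definition of $j_k$ then gives, for all $j$,
$$(1-\theta)\mathcal E_k(\bar f)+j_k\Delta\le(1+\theta)\mathcal E_k(f_j)+j\Delta+\Delta/8. \tag{9}$$

Likewise, $y_k$, $\mathcal G_k$ and $v=v(u_{j,k-1})$ are independent of $\mathcal U_k$. Apply the first inequality in (4), with $t=\iota$, to the functions $v\,(g-y_k)(g'-y_k)$ for $g,g'\in\mathcal G_k$. Each is bounded in absolute value by $4v$, and $v\ell_{k,f}$ is a convex combination of them for every $f\in\mathcal F_k$. Outside an event of probability $2KJM^2e^{-\iota}$, for all $k$, $j$ and $f,f'\in\mathcal F_k$,
$$\big|(\mu-\mu_{\mathcal U_k})[v(\ell_{k,f}-\ell_{k,f'})]\big|\le8\sqrt{\frac{2\iota\,\mu v^2}{n'}}+\frac{8\iota}{n'}. \tag{10}$$

The four exceptional events have total probability at most $12KJM^2e^{-\iota}=\delta$. The rest of the argument is deterministic and takes place outside them.

**Induction.** We claim that, for $0\le k\le K$,
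$$\Phi_{\mathcal S_j}(u_{j,k})\ge\kappa\,r_{j+1}(k)\qquad\text{for all }j<J. \tag{11}$$
Both sides vanish when $k=0$. Suppose that (11) holds for $k-1$. Comparing it with (7) gives, for every $j<J$,
$$r_{j+1}(k-1)\le\tfrac12r_j(k-1),\qquad\mu\,v(u_{j,k-1})^2\le4K\kappa\le K\Delta. \tag{12}$$
Hence $r_J(k-1)\le2^{1-J}K<1$, and (8) applies. Taking $j=J$ in (9) gives $(1-\theta)\mathcal E_k(\bar f)\le J\Delta$, and so
$$\mathcal E_k(\bar f)\le2J\Delta. \tag{13}$$

It remains to establish (11) for $k$. If $j\ge j_k$, neither side changes. If $j<j_k$, the right side increases by $\kappa$, and we bound the increase of the left side by Lemma 2.

By (9), $(1+\theta)\mathcal E_k(f_j)\ge(1-\theta)\mathcal E_k(\bar f)+7\Delta/8$. Multiply by $(1-\theta)/(1+\theta)\ge1-2\theta$, and use (13) and $\theta J=1/75$, to get
$$(1-\theta)\mathcal E_k(f_j)-(1+\theta)\mathcal E_k(\bar f)\ge\tfrac78\Delta-2\theta\Delta-4\theta\,\mathcal E_k(\bar f)\ge\tfrac78\Delta-9\theta J\Delta\ge\tfrac34\Delta .$$
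By (6), $2\mathcal E_k(f_j;\lambda_j)\le\Delta/8$. By (5), (10) and (12), the last term in Lemma 2 is also at most $\Delta/8$. The potential therefore increases by at least $\eta\Delta/2=\kappa$. This completes the induction. Thus (13) holds for every $k$, which proves (2).

**Performance loss.** The error propagation theorem of Farahmand et al. [19], in the form given in [3, Theorem 9] with its parameters $p=1$ and $s=1/2$, implies that every $Q_{\max}$-bounded sequence $(Q_k)$ satisfies
$$\|Q^*-Q^{\pi_K}\|_{1,\rho}\le\frac{2\gamma}{(1-\gamma)^2}\Big[C_{\rho,\nu}\max_{k\le K}\|Q_k-T^*Q_{k-1}\|_\nu+2\gamma^KQ_{\max}\Big].$$
Together with (2), this gives (3). □

## D Proof of Theorem 4

We may assume $\epsilon>0$. Let $d=\min\{N,\lfloor1/(12800\epsilon)\rfloor\}$. If $d<K$, then $\epsilon>1/(12800K)$, and both claims follow from $1/K\ge K^{1/4}/\sqrt N$. So assume $d\ge K$, and put $D=(K-1)d$ and $\zeta=1/(8d)$.

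**The problem.** There is one action, $\gamma=0$, $R\equiv1$ and $X'=X$. A state is a vector $(x_0,x_1,\dots,x_D)$ of signs. Under $\nu$ the coordinates are independent, $x_0$ has mean $0$, and $x_j$ has mean $\vartheta_j$ for $j\ge1$.

We draw the $\vartheta_j$ independently from the density $p(t)=\zeta^{-1}\cos^2(\pi t/2\zeta)$ on $[-\zeta,\zeta]$, whose Fisher information is $\pi^2/\zeta^2$. Expectations below include this draw. We write $\mu_N$ for $\mu_{\mathcal D_N}$.

Split $\{1,\dots,D\}$ into blocks $I_1,\dots,I_{K-1}$ of size $d$, and let $m_k=k/(4K)$. At iteration $k<K$, the rule adds the atoms $\pm(m_k\pm x_j/4)$ for $j\in I_k$. These atoms are bounded by $1/2$ and do not depend on $\vartheta$. Earlier atoms and iterates are kept, and the iterates do not change the convex hull. The atoms of iteration $K$ are specified below.

**Accurate outputs estimate $\vartheta$.** Fix $k<K$, and set
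$$S=\sum_{j\in I_k}\frac{\vartheta_j^2}{1-\vartheta_j^2},\qquad\bar r=\frac{1-m_k}{1+S},\qquad a_j^*=\frac{\bar r\vartheta_j}{1-\vartheta_j^2},\qquad f^*=m_k+\sum_{j\in I_k}a_j^*x_j .$$
Since $\sum_j|a_j^*|\le1/4$, we have $f^*\in\mathcal F_k$.

The residual $1-f^*$ has mean $\bar r$. Its inner product with $x_j$ is $0$ for $j\in I_k$ and $\bar r\vartheta_j$ for the other $j\ge1$. Its inner product with $f^*$ is thus $\bar rm_k$. Because $\zeta\le1/K$, no atom has a larger inner product with it. Hence $f^*$ minimizes the risk over $\mathcal F_k$.

The output $Q_k$ is affine in $x$. For $j\in I_k$, let $a_j$ be its coefficient of $x_j$, and let $\hat\vartheta_j=\beta_\zeta(a_j/(1-m_k))$. Lemma 5(a) gives
$$\sum_{j\in I_k}(1-\vartheta_j^2)(a_j-a_j^*)^2\le\mathcal E_k(Q_k).$$
Also $|a_j^*/(1-m_k)-\vartheta_j|\le\zeta S\le\zeta/32$. By the choice of $d$,
$$\mathbb E\sum_{j\in I_k}(\hat\vartheta_j-\vartheta_j)^2\le4\epsilon+\frac{d\zeta^2}{512}\le\frac{d\zeta^2}{40}.$$
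Summing over the blocks gives
$$\mathbb E\|\hat\vartheta-\vartheta\|_2^2\le D\zeta^2/40. \tag{14}$$

**Their errors trace the sample.** The score of one state is $\xi(x)=\big((x_j-\vartheta_j)/(1-\vartheta_j^2)\big)_{j=1}^D$. The vector $\hat\vartheta$ depends only on the data and on the learner's randomness. Integration by parts in $\vartheta_j$, as in the van Trees inequality [20], gives
$$\mathbb E\Big[(\hat\vartheta_j-\vartheta_j)\Big(\sum_{i=1}^N\xi_j(X_i)+\frac{p'}{p}(\vartheta_j)\Big)\Big]=1 .$$
Sum over $j$, and use (14) and the Cauchy–Schwarz inequality on the terms containing $p'/p$:
$$\mathbb E\Big\langle\hat\vartheta-\vartheta,\sum_i\xi(X_i)\Big\rangle\ge D-\frac{\pi D}{\sqrt{40}}\ge\frac D2. \tag{15}$$
The left side is at most $\sqrt{D\zeta^2/40}\,\sqrt{2ND}$, so $d\le\sqrt{N/320}$. In particular $d<N$, whence $d\ge1/(25600\epsilon)$. This proves (I).

For (II), let $\omega=(\hat\vartheta-\vartheta)/(2\zeta\sqrt D)$ and $h(x)=\langle\omega,\xi(x)\rangle$. Then $\|\omega\|_2\le1$ and $\nu h=0$, while (15) gives $\mathbb E\,\mu_Nh\ge2d\sqrt D/N$. We next show that truncating $h$ preserves this bias.

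**Truncation.** Condition on $\vartheta$. For a nonzero $\sigma\in\{-1,0,1\}^N$ with $|\sigma|$ nonzero entries, let $Y_\sigma=|\sigma|^{-1/2}\sum_i\sigma_i\xi(X_i)$. Its coordinates are independent and centred. By Hoeffding's lemma they are sub-Gaussian with variance proxy $1.1$, so $\mathbb E\exp(\|Y_\sigma\|_2^2/4)\le e^D$. Define
$$W=\max\Big\{0,\ \max_\sigma\big(\|Y_\sigma\|_2^2/4-|\sigma|\log4N\big)\Big\}.$$
At most $(2N)^r$ vectors have $|\sigma|=r$. Hence $\mathbb Ee^W\le1+e^D$, and $\mathbb EW\le2D$.

Let $\tau=2\sqrt{\log4N}+4$. For every $\omega'$ in the unit ball,
$$\sum_i\big(|\langle\omega',\xi(X_i)\rangle|-\tau\big)_+\le\max_\sigma\big(\sqrt{|\sigma|}\,\|Y_\sigma\|_2-\tau|\sigma|\big)_+\le\max_{r\ge0}\big(2\sqrt{rW}-4r\big)\le\frac W4 .$$
Taking $\omega'=\omega$ gives $\mathbb E\,\mu_N|h-\beta_\tau h|\le D/(2N)$. Taking expectations for each fixed $\omega'$ shows that $\nu|h-\beta_\tau h|\le D/(2N)$ as well. Since $D\le d^2$,
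$$\mathbb E\,(\mu_N-\nu)\beta_\tau h\ge\frac{2d\sqrt D-D}{N}\ge\frac{d\sqrt D}{N}. \tag{16}$$

**The last iteration.** The rule, which may depend on $\vartheta$, computes $h$ from $Q_1,\dots,Q_{K-1}$. It adds the four atoms $\pm(1\pm g)/2$, where
$$g=\frac{x_0}{2}+\frac{\beta_\tau h-\nu\beta_\tau h}{4\tau}.$$
We have $|g|\le1$ and $\nu g=0$. By (16), $b=\mu_Ng$ satisfies $\mathbb Eb\ge d\sqrt D/(4\tau N)$.

Every $f\in\mathcal F_K$ can be written as $f_0+tg$, where $f_0\le1/2$ pointwise and $f_0$ does not depend on $x_0$. We use the identity
$$(1-f)^2=\tfrac14-(f-\tfrac12)+(f-\tfrac12)^2 .$$
Under $\nu$ it shows that the risk of $f$ is at least $1/4+t^2/4$. The constant $1/2\in\mathcal F_K$ has risk $1/4$, so $\mathcal E_K(f)\ge t^2/4$.

Under $\mu_N$ it shows that the risk of $f$ is at least $1/4-tb$. The function $(1+bg)/2\in\mathcal F_K$ has empirical risk at most $1/4-b^2/4$. Therefore
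$$\mathcal E_K(f;\mu_N)\ge\frac{b^2}4-tb\ge\frac{b^2}8-2t^2\ge\frac{b^2}{8}-8\,\mathcal E_K(f).$$
Take $f=Q_K$ and take expectations:
$$9\epsilon\ge\frac{(\mathbb Eb)^2}{8}\ge\frac{(K-1)d^3}{128\,\tau^2N^2}.$$
Since $d\ge1/(25600\epsilon)$ and $\tau^2=O(\log N)$, the quantity $\epsilon^4$ is at least a constant times $K/(N^2\log N)$. This proves (II). □
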